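# A divisibility threshold for the complexity of spectrotemporal pursuit

Claude

*Autonomous unpublished manuscript*

**Spectrotemporal pursuit decomposes a time series into a few oscillations by maximum a posteriori (MAP) estimation, using $K$ Fourier columns and windows of $W$ samples. Ba, Babadi, Purdon, and Brown proved global convergence of their algorithm for one prior. For the nonconvex penalty that they used on real data, they could guarantee only a stationary point. We determine how far that guarantee can be improved for Gaussian observations. If $K$ divides $W$, relative error $\delta$ in the objective is attainable in time polynomial in the input size and $1/\delta$. For every even $K\ge14$ that does not divide $W$, we encode a clique problem in the time series alone. Hence, when $K$ grows and $W$ is polynomially bounded, as with $W=K\pm1$, it is strongly NP-hard to approximate the MAP fit within 20% of the norm of the data. Under the exponential time hypothesis, the exponent in the $(K/\delta)^{O(K)}$ cost of grid search then has the optimal order. Finally, for one fixed dictionary the problem is NP-hard when $\delta$ is written in binary.**

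spectral decomposition | structured sparsity | total variation | computational complexity

Ba et al. (1) model a time series as a sum of sinusoids whose amplitudes follow random walks. They propose two priors on the increments and compute the MAP estimate by iteratively reweighted least squares (IRLS). The first prior gives a convex problem. The second charges each frequency the square root of the total variation of its amplitude. It allows abrupt changes and underlies both of their neural data analyses, but it is not covered by their global convergence theorem.

Could a better algorithm close this gap? The hardness theorems for nonconvex sparse regression (2–7) do not say, because they write a combinatorial problem into a matrix. Here the matrix is prescribed. It is periodic, its columns are orthogonal over each period, and only the data can carry information.

We show that the answer depends on whether a window contains a whole number of periods of the dictionary. If it does, global optimization is easy. For every other window length, and $K\ge14$, the leakage between frequencies can simulate a search for a clique of size proportional to $K$. A second construction shows that fixing the state dimension does not make high-accuracy optimization easy. All of our lower bounds concern worst-case data.

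## Significance

The window length in spectrotemporal pursuit is chosen to match the time scale of the signal. We prove that under the nonconvex penalty it also governs the cost of computing the estimate. Changing it by one sample can turn an efficiently solvable problem into an NP-hard one. In the hard case, unless P = NP, no polynomial-time scheme of restarts or reweighting always finds the global optimum.

## Toy Example

Take $K=6$, $W=3$, and a large multiple $L$ of 12. Let the data contain two bursts of amplitude 3 and length $L$, with carriers $\cos(\pi t/3)$ and $\cos(2\pi t/3)$, starting at times $0$ and $L/2$. Set the penalty weight to $L$. If we fit only the two heights $h,h'\ge0$, the objective is

$$\frac L4\Big[(h-3)^2+4\sqrt{2h}\Big]+\frac L4\Big[(h'-3)^2+4\sqrt{2h'}\Big]+J(3-h)(3-h'),$$

where $J$ is the inner product of the carriers over the overlap. Each bracket has two tied minimizers, 0 and 2.

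The overlap consists of whole periods, so $J=0$. Delaying the first burst by one window gives $J=-1$, and the best fit discards both bursts. Delaying the second instead gives $J=1$, and the best fit keeps both. A term of order one thus decides the fate of an energy of order $L$.

## Theory: Complexity of the Global Problem

**The Objective.** Let $K$ be even and $T=NW$. Up to order, signs, and one zero column, the real dictionary of ref. 1 consists of the cosines $\phi_k(t)=\cos(2\pi kt/K)$, $0\le k<K/2$, and the corresponding nonzero sines. We give the sines the remaining indices and call each index a *channel*.

The amplitude $x_k(t)$ is constant on each window, and $x_k(0)=0$. For $s=0,W,\dots,T-W$, put $w_k(s)=x_k(s+1)-x_k(s)$. Define

$$(Fx)_t=\sum_kx_k(t)\phi_k(t),\qquad V(x_k)=\sum_s|w_k(s)|,\qquad V(x)=\sum_kV(x_k).$$

With Gaussian noise and the second prior (equations 7 and 9 of ref. 1), the MAP estimate minimizes

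$$E_\epsilon(x)=\tfrac12\|y-Fx\|^2+\alpha\sum_k\Big(\sum_s\sqrt{w_k(s)^2+\epsilon^2}\Big)^{1/2}.\tag{1}$$

We write $E=E_0$. We call $x$ a *$\delta$-solution* if $E_\epsilon(x)\le(1+\delta)\min E_\epsilon$.

**Three Identities.** Let $\kappa_0=1$ and $\kappa_k=1/2$ otherwise. The function $\phi_j\phi_k-\kappa_k1_{j=k}$ is bounded by 1 and sums to zero over each period, so its sum over any interval is at most $K$ in absolute value. Expanding amplitudes into unit steps gives

$$\langle Fx,Fx'\rangle=\sum_k\kappa_k\langle x_k,x'_k\rangle+B(x,x'),\qquad|B(x,x')|\le K\,V(x)V(x'),\tag{2}$$

where $B$ is a symmetric bilinear form. It vanishes if $K$ divides $W$. The same expansion gives, for any series $g$,

$$\langle g,Fx\rangle=\sum_{k,s}U_k(s)w_k(s),\qquad U_k(s)=\sum_{t>s}g_t\phi_k(t).\tag{3}$$

We call the $U_k$ the *tail sums* of $g$. Finally,

$$\alpha\sqrt V=\inf_{\lambda>0}\Big(\lambda V+\frac{\alpha^2}{4\lambda}\Big).\tag{4}$$

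**Algorithms.** By Eq. 4, the problem is convex once a price $\lambda$ is fixed for each channel. Searching a grid of prices gives a $\delta$-solution in time $(3K/\delta)^K$ times a polynomial. When $K$ divides $W$, the channels can be searched separately (Theorem 1).

**A Lower Bound for Every Other Window Length.** Suppose that $K\ge14$ does not divide $W$. From a graph we construct a time series of polynomial length. Its MAP fit has at least 30% of the energy of the data if the graph has a clique of size $\lfloor(K-2)/6\rfloor$, and at most 1% otherwise. The same holds for all $\delta$-solutions with $\delta$ polynomially small (Theorem 2). Under the exponential time hypothesis (ETH), this rules out an exponent $o(K)$ in place of the exponent $K$ of grid search.

**A Lower Bound for a Fixed Dictionary.** For fixed $K$, grid search is polynomial in $1/\delta$, and one might hope for a cost polynomial in $\log(1/\delta)$. Unless P = NP, this is impossible for $W=1$, $\epsilon=0$, and one explicit value of $K$ (Theorem 3).

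## Toy Example Revisited

Three additions turn the toy example into Theorem 2. First, a quadrature rule supplies burst amplitudes for which a channel has any prescribed number of exactly tied minimizers. One channel can then name a vertex of a graph. Second, the leakage $J$, averaged over delays by whole windows, equals $-1/2$ for a complete bipartite family of channels. This lets us reward any chosen pairs of vertices. Third, short markers at the ends of each burst prevent the estimate from gaining anything by changing the shapes of the bursts.

## Discussion

**Consequences for Spectrotemporal Pursuit.** The EEG analysis of ref. 1 has $K=W=500$, so Theorem 1 gives an efficient global method for it. The condition $W=rK$ appears in ref. 1 as a convenience for describing filter banks. Our results show that it also marks the boundary of worst-case tractability as $K$ grows. The spike-train analysis of ref. 1 uses another likelihood and frequency grid, and we do not treat it.

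**Related Hardness Results.** Sparse approximation is NP-hard (2). Least squares with an $\ell_p$ penalty, $p<1$, is strongly NP-hard even after smoothing (3). Inapproximability is known for general concave penalties (4, 5), and hardness is known under coherence restrictions (6) and for cosparse projection (7). These reductions design the matrix, whereas ours use the Fourier matrix and first differences prescribed in ref. 1.

Several ingredients have precedents. Gadgets with tied minimizers are used in refs. 3 and 4. The grid search is a standard device for low-rank objectives (8), and Theorem 1 is included mainly for comparison. Clique reductions that spend a bounded number of dimensions on each chosen vertex are known for norm maximization (9). Hardness with one nonconvex direction is known for general polytopes (10, 11). The folding recursion in Theorem 3 adapts constructions from refs. 12 and 13.

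**Future Work.** The separation between fits in Theorem 2 is constant, but the separation between objective values is polynomially small. We do not know whether a fixed relative error in the objective is attainable in time polynomial in $K$. We have not tried to minimize the dictionary in Theorem 3.

## Appendix: Global Algorithms

**Theorem 1.** *Let $S$ be $K$ plus the bit length of the rational input $(y,\alpha,\epsilon,\delta)$, where $\alpha>0$ and $0<\delta<1$.*

*(i) A $\delta$-solution can be computed in time $(3K/\delta)^K\,\mathrm{poly}(S)$.*

*(ii) If $K$ divides $W$, time $\mathrm{poly}(S,1/\delta)$ suffices. If also $\epsilon=0$, an exact minimizer takes $O(T\log T)$ real arithmetic operations, counting the solution of a cubic as one.*

**Proof 1.** Assume $y\ne0$. Every $x$ satisfies either $\|Fx\|\le\|y\|/2$ or $V(x)\ge\|y\|/(2\sqrt T)$. Hence $\min E_\epsilon\ge2^{-\mathrm{poly}(S)}$, and one of $\mathrm{poly}(S)$ powers of two is a number $\tau$ with $\tau/2\le\min E_\epsilon\le\tau$.

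Apply Eq. 4 to each channel with parameter $\theta_k=\alpha^2/(4\lambda_k)$. At a minimizer of Eq. 1, the best $\theta_k$ lies in $[0,\tau/2]$. Rounding each $\theta_k$ up to a positive multiple of $\delta\tau/(4K)$ costs at most $\delta\tau/4$ in total. Each grid point defines a convex majorant of $E_\epsilon$. The ellipsoid method minimizes it to accuracy $\delta\tau/8$ over the set $V(x)\le(E_\epsilon(0)/\alpha)^2$ in polynomial time. The best result over all $\tau$ and all grid points proves (i).

If $K$ divides $W$, Eq. 2 splits the objective into a constant and one denoising problem per channel. The data of these problems are the windowed Fourier coefficients. Each $\theta_k$ can then be searched separately.

For $\epsilon=0$, Eq. 4 places every nonzero minimizer of a channel on its total variation denoising path. Odd reflection turns the condition $x_k(0)=0$ into an ordinary one-dimensional fused lasso on $2N$ points. Along that path, constant segments only merge (14), and all merges can be found in $O(N\log N)$ operations (15). Between merges, $V$ is affine and the loss is quadratic in $\lambda$, with coefficients that are updated in constant time at each merge. The stationary points on each piece solve a cubic. Compare them, the endpoints, and zero. ∎

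## Appendix: Encoding a Clique in a Time Series

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $K\ge14$ be even, let $W$ not be a multiple of $K$, and put $m=\lfloor(K-2)/6\rfloor$. Given a graph $G$ on $n$ vertices, put $M=(KWn)^C$. In time $M$ one can compute a nonzero integer series $y$ and a positive integer $\alpha$, with $T,\alpha,\max_t|y_t|\le M$, such that for every $\epsilon\in[0,1]$ and every $(1/M)$-solution $x$:*

*(i) if $G$ has an $m$-clique, then $\|Fx\|^2\ge0.3\|y\|^2$;*

*(ii) otherwise $\|Fx\|^2\le0.01\|y\|^2$, and for $\epsilon=0$ the only minimizer is zero.*

**Corollary.** *Fix a rational $\epsilon\in[0,1]$. Let $W=W(K)$ be polynomially bounded, computable in time $\mathrm{poly}(K)$, and never a multiple of $K$. Then it is strongly NP-hard to find a series within $0.2\|y\|$ of the fit $F\hat x$ of some minimizer $\hat x$. Under ETH, no algorithm finds $\delta$-solutions in time $f(K)(S/\delta)^{o(K)}$, for any computable $f$.*

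The corollary follows by taking $K=6m+2$. The first claim uses $\sqrt{0.3}-\sqrt{0.01}>0.4$. The second uses the theorem that, under ETH, $m$-clique has no algorithm with running time $f(m)n^{o(m)}$ (16).

We begin with the tied minimizers.

**Lemma.** *Let $1/\eta$ be an integer, let $n\eta$ be below a small absolute constant, and let $A$ be a multiple of $20/\eta$. Put $\lambda_r=(1+r\eta)^{-1/3}$ for $0\le r\le n+1$. There is a multiset $\mathcal B\subset[\lambda_{n+1},3]$ with these properties.*

*(a) It contains $A/4$ copies of 3 and at least $A\eta/5$ copies of each $\lambda_r$.*

*(b) Its moments of orders 0, 1, and 2 equal those of $d\mu=3Ab^{-4}db$ on $[\lambda_{n+1},\infty)$.*

*(c) The function $R(\lambda)=A/\lambda-\sum_{b\in\mathcal B}(b-\lambda)_+^2$ vanishes at every $\lambda_r$ and at $\infty$. For an absolute constant $c>0$ and all $\lambda>0$,*

$$R(\lambda)\ge c\min\Big\{1/\lambda,\ \min_r|\lambda-\lambda_r|^3\Big\}.$$

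**Proof 2 (the lemma).** We have $A/\lambda=\int_\lambda^\infty(b-\lambda)^2d\mu$. We replace $\mu$ on each of several cells by atoms with the same three moments.

On $[1,\infty)$, use $3A/4$ copies of 1 and $A/4$ copies of 3. All later atoms lie below 1. Thus $R=A/\lambda$ for $\lambda\ge3$, and $R=A(\lambda-1)^2(4-\lambda)/(4\lambda)$ on $[1,3]$.

Each cell $[\lambda_{r+1},\lambda_r]$ has mass $A\eta$ and length at most $\eta/3$. Rescale it to $[0,1]$ with total mass 1. The resulting measure $\rho$ has density $1+O(\eta)$, which we may assume lies in $[0.99,1.01]$. Let $\nu$ have mass $1/5$ at 0 and mass $2/5$ at each of two nodes, chosen to match the first two moments of $\rho$. For uniform $\rho$ the nodes are $5/8\pm\sqrt{5/192}$. For small $\eta$ they therefore lie in $(0.46,0.47)$ and $(0.78,0.79)$. Scaling back gives integer multiplicities and proves (a) and (b).

Cells wholly above or below $\lambda$ contribute nothing to $R(\lambda)$. The cell containing $\lambda$ contributes $A\eta(\lambda_r-\lambda_{r+1})^2P(z)$, where $z$ is the rescaled position of $\lambda$ and

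$$P(z)=\int(b-z)_+^2\,d(\rho-\nu)=\int(z-b)_+^2\,d(\nu-\rho).$$

For $z\le1/2$, the second form gives $P\ge z^2/5-1.01z^3/3\ge0.04z^3$. For $s=1-z\le1/2$, the first gives

$$P\ge0.33s^3-0.4(s-0.21)_+^2\ge0.04s^3,$$

because $(s-d)_+^2\le4s^3/(27d)$. Finally, for $\lambda<\lambda_{n+1}$ we have $R=\int_\lambda^{\lambda_{n+1}}(b-\lambda)^2d\mu\ge A(\lambda_{n+1}-\lambda)^3$. ∎

**Proof 3 (Theorem 2).** For a large absolute integer $C_1$, set

$$\eta=\frac1{C_1m^2n^3},\qquad A=\frac{80Kmn}\eta,\qquad u=\frac{K\eta^2}{18},\qquad f=u\Big(\frac m2-\frac1{4m}\Big),$$

$$V_*=16m^2A,\qquad\gamma=K^2(1+4KV_*),\qquad\beta=2KW\gamma.$$

We may assume $u\le10^{-3}$ and $\lambda_{n+1}\ge0.99$. The burst length $L$ is a multiple of $2KW$ and is chosen last. We write $\Pi$ for any polynomial bound in $K,W,n$ that is independent of $L$. We write $o(1)$ for a quantity bounded by $\Pi L^{-c}$, with $c>0$ absolute. A polynomially large $L$ will meet all requirements below. We use real data and $\epsilon=0$ until step 7.

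*Step 1: leakage.* Put $q=K/\gcd(K,W)\ge2$. Color each integer by the parity of its distance to $q\mathbb Z$. Any three consecutive integers include both colors. Among the cosine channels $1,\dots,K/2-1$ we can therefore choose $j_1,\dots,j_m$ of one color and $k_1,\dots,k_m$ of the other.

If $j$ and $k$ have different colors, then $q$ divides neither $j+k$ nor $j-k$. For $\theta=2\pi(j\pm k)/K$, the number $e^{\mathrm iW\theta}$ is then a nontrivial $K$th root of unity. Put $J(d)=\sum_{t=1}^d\phi_j(t)\phi_k(t)$. From

$$\sum_{t=1}^d\cos\theta t=\frac{\sin((d+\frac12)\theta)}{2\sin(\theta/2)}-\frac12$$

we obtain

$$\sum_{i=0}^{K-1}J(iW)=-K/2.\tag{5}$$

A *burst* is an interval of length $L$ in one channel, with an assigned *level*. To form a *pair*, start with $(s,s+L]$ in channel $j$ and $(s+L/2,s+3L/2]$ in channel $k$, where $KW$ divides $s$, and delay one of them by $d$. The *coupling* of the pair is the sum of $\phi_j\phi_k$ over the overlap. It is $J(d)$ if the first burst is delayed and $-J(d)$ if the second is.

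A *bundle* consists of $K$ pairs with the same two levels and with $d=0,W,\dots,(K-1)W$. By Eq. 5, we can give it total coupling $K/2$ or $-K/2$, as we wish.

*Step 2: the graph.* Label the vertices $1,\dots,n$. Call $(r,r')$ *compatible* for the channels $(j_p,k_{p'})$ if $p=p'$ and $r=r'$, or if $p\ne p'$ and $r,r'$ are adjacent. Define

$$\chi_r(\lambda)=2\min(\lambda_r,\lambda)-\min(\lambda_{r-1},\lambda)-\min(\lambda_{r+1},\lambda).$$

For $\lambda\in\{\lambda_0,\dots,\lambda_{n+1},\infty\}$, taking first and second differences of $\lambda_r$ gives

$$\chi_r(\lambda)=\frac\eta3\,1_{\lambda=\lambda_r}+O(n\eta^2).\tag{6}$$

For each pair of channels and each compatible $(r,r')$, expand $-\chi_r(\lambda)\chi_{r'}(\lambda')$ into 16 terms $\pm\min(b,\lambda)\min(b',\lambda')$. For each term, create a bundle with levels $b,b'$ and total coupling $\pm K/2$ of the same sign.

This uses each level at most $16Kmn=A\eta/5$ times per channel. Add isolated bursts until each of the $2m$ chosen channels has exactly the levels $\mathcal B$. Lay out all pairs and isolated bursts in sequence, with all endpoints at multiples of $W$. Leave at least $L^7$ silent samples before, between, and after them. Let $b_i$ be the level of burst $i$.

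*Step 3: the data.* An *edge* of channel $k$ is an endpoint $s$ of one of its bursts. Its sign $\sigma$ is $+1$ at an onset and $-1$ at an offset. Its *marker* equals $\sigma\gamma\phi_k$ on $(s,s+4KW]$ and $-\sigma\gamma\phi_k$ on $(s-4KW,s]$. The markers have disjoint supports. Let $g$ be their sum, and let $a$ have height $b_i-4\beta/L$ on burst $i$ and vanish elsewhere. Set

$$y=Fa+g,\qquad\alpha=\frac L2\sqrt{A+4f/L}.$$

Then $\|y\|^2=\frac L2\sum b_i^2+O(\Pi)$. Part (b) of the lemma gives

$$2.9\,mAL\le\|y\|^2\le3.1\,mAL,\qquad\|y\|_1\le4mAL,\qquad V(a)\le V_*.\tag{7}$$

Put $D(x)=E(x)-E(0)$, and consider any $x$ with $D(x)\le1$. Since $\alpha\sqrt{V(x)}\le E(x)\le2mAL$, we have $V(x)\le V_*$. Eq. 2 then gives $\sum_k\|x_k\|^2\le\Pi L$.

*Step 4: the markers fix the shapes.* Let $\omega(x)$ be the sum of $|w_k(s)|$ over all $(k,s)$ for which $s$ is not an edge of channel $k$.

The tail sums of $g$ vanish away from the markers. Inside the marker of an edge $s$ of channel $k$, we have $|U_j|\le\gamma K\le\beta/2$ for $j\ne k$, and

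$$\sigma U_k(s')=\beta-\gamma\sum_{\min(s,s')<t\le\max(s,s')}\phi_k(t)^2\in[0,\beta].$$

Nonzero values of $|\phi_k|$ are at least $1/K$, and $\phi_k$ has no two consecutive zeros. So $|U_k(s')|\le\beta-\gamma/K^2$ for $s'\ne s$, unless $W=1$, $|s-s'|=1$, and $\phi_k$ vanishes at the intervening sample. In that case move the increment $w_k(s')$ to $s$. This leaves $Fx$ unchanged and does not increase $V(x_k)$, so we may assume it has been done. Eq. 3 now gives

$$\langle g,Fx\rangle\le\beta V(x)-(1+4KV_*)\,\omega(x).\tag{8}$$

Let $\bar x_k$ be the average of $x_k$ over each burst and each complementary interval, or *gap*, of channel $k$. Averaging fixes a unit step at an edge. It turns any other unit step into steps of total size at most 1. Therefore $V(\bar x_k)\le V(x_k)$ and $V(x-\bar x)\le2\omega(x)$. Averaging is also an orthogonal projection that fixes $a$. Applying Eq. 2 and bounding $B(x-\bar x,\,x+\bar x-2a)$, we find

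$$\tfrac12\|F(x-a)\|^2\ge\tfrac12\|F(\bar x-a)\|^2-4KV_*\,\omega(x).$$

For large $L$, the function $\psi(V)=\alpha\sqrt V-\beta V$ increases on $[0,V_*]$. With Eq. 8, this yields

$$D(x)\ge D^\flat(\bar x)+\omega(x),\qquad D^\flat(x):=\tfrac12\|F(x-a)\|^2-\tfrac12\|Fa\|^2+\sum_k\psi(V(x_k)).\tag{9}$$

Every gap has length at least $L^7$, so $|\bar x_k|\le\Pi L^{-3}$ on gaps. Set these values to zero. This decreases the diagonal part of the loss in Eq. 2 and changes the other terms of $D^\flat$ by $o(1)$.

Next replace each burst average by its absolute value $h_i$. A sign change leaves $V$ fixed, lowers the diagonal loss by at least $Lh_i/2$, and changes the coupling terms by at most $\Pi h_i$. So it does not increase $D^\flat$.

Write $x^h$ for the resulting amplitudes and $H_k$ for the sum of the heights in channel $k$. The shift $4\beta/L$ in $a$ cancels the term $-\beta V$, leaving

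$$D^\flat(x^h)=\sum_k\Big[\frac L4\sum_{i\text{ in }k}(h_i^2-2b_ih_i)+\alpha\sqrt{2H_k}\Big]+I(h)-I(0)+o(1).\tag{10}$$

Here $I(h)=\sum J_{ii'}(b_i-h_i)(b_{i'}-h_{i'})$, summed over the pairs, with $J_{ii'}$ their couplings. Also $D(x^h)=D^\flat(x^h)$ for every $h\ge0$, because Eq. 8 is then an equality.

*Step 5: discrete states.* We have

$$\alpha\sqrt{2H_k}=\inf_{\lambda>0}\Big[\frac L4\Big(2\lambda H_k+\frac A\lambda\Big)+\frac f\lambda\Big].$$

At the minimizing $\lambda\in(0,\infty]$, completing squares shows that the bracket in Eq. 10 is at least

$$\frac L4\Big[R(\lambda)+\sum_{i\text{ in }k}\big(h_i-(b_i-\lambda)_+\big)^2\Big]+\frac f\lambda.\tag{11}$$

A *state* $z$ assigns a value $z_k\in\{\lambda_0,\dots,\lambda_{n+1},\infty\}$ to each chosen channel. Define $h_i(z)=(b_i-z_k)_+$ for burst $i$ in channel $k$, and

$$\Phi(z)=f\sum_k\frac1{z_k}+I(h(z))-I(0).$$

Since $D(x)\le1$ and $|I|\le\Pi$, each square bracket in Eq. 11 is at most $\Pi/L$. By part (c) of the lemma, there is a state $z$ with

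$$h=h(z)+o(1),\qquad D(x)\ge\Phi(z)+\omega(x)-o(1).\tag{12}$$

Conversely, choosing $\lambda=z_k$ in the infimum shows that every state satisfies

$$D(x^{h(z)})\le\Phi(z)+o(1).\tag{13}$$

*Step 6: the best state.* Let $p$ and $p'$ count the finite $z_k$ in the two color classes. Let $\mathcal N$ count the pairs of channels whose values $(\lambda_r,\lambda_{r'})$ have compatible indices. Since $b_i-h_i(z)=\min(b_i,z_k)$, step 2 gives $I(h(z))=-\frac K2\sum\chi_r(z_j)\chi_{r'}(z_k)$, a sum with at most $m^2n^2$ terms. By Eq. 6,

$$\Phi(z)/u=\Big(\frac m2-\frac1{4m}\Big)(p+p')-\mathcal N+O(m^2n^3\eta).$$

Choose $C_1$ so that the error is at most $1/16$. There are four cases.

- If $p=p'=0$, then $\Phi=0$ exactly.
- If $\mathcal N=m^2$, the main term is $-1/2$. Such a state exists exactly when $G$ has an $m$-clique.
- If $p=p'=m$ and $\mathcal N<m^2$, the main term is at least $1/2$.
- Otherwise $\mathcal N\le pp'\le(p+p')(2m-1)/4$. As $m\ge2$, the main term is at least $1/8$.

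Now let $E(x)\le\min E+u/32$. If $G$ has an $m$-clique, Eqs. 12 and 13 force $\mathcal N=m^2$. All $mA/2$ bursts of level 3 then have $h_i\ge2-o(1)$. By Eqs. 2 and 7,

$$\|Fx\|^2\ge\frac L2\sum_ih_i^2-\Pi\ge0.32\|y\|^2.$$

If $G$ has no $m$-clique, then $D(x)\le u/32$ forces $p=p'=0$. Hence $h=o(1)$ and

$$V(x)\le2\omega(x)+o(1)\le2D(x)+o(1)\le u.\tag{14}$$

It follows that $\|Fx\|^2\le2\|y\|_1V(x)+2\le0.005\|y\|^2$.

*Step 7: integers and smoothing.* Replace $y_t$ and $\alpha$ by integers within 1 of $\varrho y_t$ and $\varrho^{3/2}\alpha$. Divide $x$ by $\varrho$ and the new objective by $\varrho^2$. This gives the old problem with $y_t$ and $\alpha$ perturbed by at most $1/\varrho$, and with smoothing parameter at most $1/\varrho$.

Wherever either objective is at most $E(0)+2$, the two differ by at most $\mathrm{poly}(T)\varrho^{-1/2}$. Since $T\le\Pi L^7$, taking $\varrho$ to be a fixed power of $L$ makes this $o(1)$. For $\delta\le u/(100mAL)$, every $\delta$-solution of the new problem therefore satisfies the hypothesis of step 6. This proves both energy bounds. All real numbers in the construction are needed only to inverse polynomial accuracy, so it runs in polynomial time.

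Finally, suppose $\epsilon=0$ and there is no $m$-clique. A minimizer of the rescaled new problem has $D(x)\le o(1)$, so $V(x)=o(1)$ by Eq. 14. Its objective exceeds that of zero by at least $\alpha\sqrt{V(x)}-\|y\|_1V(x)$, which is positive unless $V(x)=0$. Thus every minimizer has $Fx=0$, and hence $x=0$. ∎

## Appendix: Hardness with a Fixed State Dimension

**Theorem 3.** *Let $W=1$, $\epsilon=0$, and $K=2\cdot3\cdot5\cdot7\cdot11\cdot13\cdot17\cdot19$. For rational $y,\alpha,\delta$ written in binary, computing a $\delta$-solution is NP-hard.*

**Proof 4.** Seven oscillators will store numbers, and the constant channel will test linear inequalities between them.

*Step 1: register programs.* A program acts on real registers $X_1,\dots,X_7$, initially zero. A *reset* gives one register an arbitrary value. A *test* requires $\sum e_iX_i\le c$, with $e\in\{0,\pm1\}^7$ and $c$ rational. Each reset is followed by the tests $\pm X_i\le\Theta$, for a common bound $\Theta$. A *run* is a list of reset values that passes all tests. We consider programs that have a run, reset every register, and end with $X_3=\dots=X_7=0$.

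Fix a positive definite binary quadratic form $Q$ with algebraic coefficients, and put $q_1=Q(1,0)$. We claim that it is NP-hard to approximate, within $q_1/4$, the maximum of $Q(X_1,X_2)$ over the final values of runs.

It is NP-complete to decide, given pairs $(a_j,b_j)$, whether some integer avoids all the classes $a_j+b_j\mathbb Z$ (ref. 17, problem AN2). Put $\bar b=\prod b_j$ and consider the constraints

$$0\le X\le\bar b,\qquad X^2+1-\operatorname{dist}(X,a_j+b_j\mathbb Z)^2\le Y\le\bar b^2+1\quad\text{for all }j.\tag{15}$$

The maximum of $X^2-Y$ is at least 0 if such an integer exists, and at most $-3/4$ otherwise.

To impose Eq. 15, substitute $X=a_j+b_j(Z-1)/2$. The lower bound on $Y$ becomes an affine function of $Z$ plus $b_j^2g_l(Z)/4$. Here $2^l$ bounds $|Z|$, and

$$g_l(Z)=\max\{2\zeta Z-\zeta^2:\ \zeta\text{ odd},\ |\zeta|<2^l\}.$$

The maximum over positive $\zeta$ is increasing in its argument. Writing $\zeta=2^{l-1}+\zeta'$ therefore gives

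$$g_l(Z)=\min_{t\ge|Z|}\big[2^lt-4^{l-1}+g_{l-1}(t-2^{l-1})\big],\qquad g_0=0.$$

So each constraint in Eq. 15 unfolds into a chain of polynomially many linear constraints. Four registers hold $X$, $Y$, the current $Z$, and a running sum. A reset followed by tests implements a copy or an addition. The other three registers suffice to multiply by an integer through repeated doubling. A bound $\Theta$ with polynomially many bits accommodates all required values.

Finish with $(X_1,X_2)=(X,2^{-l'}Y)-\xi$. Choose the rational vector $\xi$ so that the linear part of $Q(X_1,X_2)$, as a function of $(X,Y)$, closely approximates $-q_1Y$. This is possible because $Q$ is nonsingular. For polynomially large $l'$, we obtain $Q(X_1,X_2)=q_1(X^2-Y)+\text{const}$ up to an error of $q_1/16$. This proves the claim.

*Step 2: a residual that schedules the resets.* Relabel the channels so that $\phi_i(t)=\cos(2\pi t/p_i)$ for $i=1,\dots,7$, where the $p_i$ are the odd primes dividing $K$. Call $0,\dots,7$ the *main* channels.

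Put $d_k(s)=\phi_k(s+1)-\phi_k(s)$ and $c_i=1-\cos(2\pi/p_i)$. At $s\equiv0,-1,(p_i-1)/2\pmod{p_i}$, the function $d_i$ takes the values $-c_i,c_i,0$. By the Chinese remainder theorem, every pattern $(d_i(s))_i=(e_ic_i)_i$ with $e\in\{0,\pm1\}^7$ occurs in every period.

Build the time axis from whole periods, and mark a set $\mathcal S$ of times as follows.

- Begin with one idle period. End with an idle stretch of length $\ell$, a large constant multiple of $K$.
- Give each test one period, and select in it a *test time* with the required pattern.
- Give each reset of register $i$ a block of $2P$ periods, where $P$ is a large constant. Mark the times with $d_i>0$ in its first half and those with $d_i\le0$ in its second half.

Let $\sigma(s)=1-2\cdot1_{\mathcal S}(s)$ for $0\le s<T$, let $\sigma(T)=0$, and put $g_t=\sigma(t-1)-\sigma(t)$. Summation by parts gives the tail sums

$$U_k(s)=\phi_k(0)-2\cdot1_{\mathcal S}(s)\phi_k(s+1)-2\sum_{t\in\mathcal S,\ t>s}d_k(t).$$

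In particular, $U_0=\sigma$. Each reset block marks every residue modulo $K$ exactly $P$ times, so a complete block contributes zero to the last sum. The tail sums thus take values in a finite set that does not depend on the program.

In a reset block of register $i$, we have $U_i\ge-3$ and $\max U_i\ge2Pc_i-3$. For another register $j$, each complete period contributes zero by the Chinese remainder theorem, so $|U_j|\le3+4K$.

Fix $P$ so that $\lambda_i:=\max U_i>3+4K$ for every register. Set $\lambda_0=1$, and fix constants $\lambda_k>\max|U_k|$ for the remaining channels. Then $|U_k|\le\lambda_k$ everywhere. For a register, equality occurs only with the positive sign and only in its reset blocks, at least once in each. Select one such time in each block.

*Step 3: the data.* Define a reference point $x^0$. Its register $i$ increases by $2\Theta/c_i$ at each selected time of that register. Its constant channel has increment $c$ at the time of a test with right side $c$, and increment $\sigma(s)\Theta'$ at all other times, where $\Theta'=2\Theta\sum_i1/c_i$. Its other channels vanish.

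Let $\Omega$ be a large perfect square. Enlarge the first increment of each main channel so that

$$\lambda_k^{-1}\sum_sU_k(s)w_k^0(s)=\Omega_k:=\Omega/\lambda_k^2.$$

Put $\Omega_k=0$ for the other channels, and set $y=Fx^0+g$ and $\alpha=2\sqrt\Omega$. For $v=x-x^0$, define the nonnegative quantities

$$\Delta=\tfrac12\|Fv\|^2+\sum_{k,s}\big(\lambda_k|w_k(s)|-U_k(s)w_k(s)\big),\qquad\Gamma=\sum_{k\text{ main}}\lambda_k\Big(\sqrt{V(x_k)}-\sqrt{\Omega_k}\Big)^2.$$

With $E_*=\frac12\|g\|^2+\alpha\sum_k\sqrt{\Omega_k}$, Eq. 3 gives the identity

$$E(x)=E_*+\Delta-\Gamma+\sum_{k\text{ not main}}\Big(\alpha\sqrt{V(x_k)}-\lambda_kV(x_k)\Big).\tag{16}$$

Below, $C$ denotes constants independent of the program, of $\ell$, and of $\Omega$. The symbol $\Lambda$ denotes bounds with polynomially many bits that are independent of $\Omega$.

*Step 4: every run gives a candidate.* Given a run, let $v_i=X_i/c_i$, changing at the selected times. Let $v_0=-\sum_iv_i\phi_i$, and let the other channels vanish. Then $Fv=0$, and the register increments of $x$ are nonnegative. At a test time, $w_0=c-\sum e_iX_i\ge0$. At other times, $\sigma w_0\ge0$. Thus $\Delta=0$.

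In terms of the final register values,

$$V(x_i)-\Omega_i=X_i/c_i,\qquad V(x_0)-\Omega_0=-\sum_i\lambda_iX_i/c_i.\tag{17}$$

The second equation follows from $\langle g,Fv\rangle=0$. Hence $E(x)=E_*-Q(X_1,X_2)/\Omega+O(\Lambda/\Omega^2)$, where

$$4Q(X_1,X_2)=\Big(\frac{\lambda_1X_1}{c_1}+\frac{\lambda_2X_2}{c_2}\Big)^2+\frac{\lambda_1^3X_1^2}{c_1^2}+\frac{\lambda_2^3X_2^2}{c_2^2}.$$

This form does not depend on the program, so we may use it in step 1. Eq. 16 also shows that $\min E\le E_*$.

*Step 5: every minimizer is near a run.* Let $E(x)\le E_*$, with $\Omega$ large compared with $\Lambda$. Then

$$\sum_k\sqrt{V(x_k)}\le\sum_k\sqrt{\Omega_k}+1,\qquad V(v)\le C\Omega,\qquad\|Fv\|\le C\sqrt\Omega.$$

On the final idle stretch, $x^0_k=\Omega_k+O(\Lambda)$. Apply Eq. 2 to $v$ and the indicator of that stretch in channel $k$. It shows that the mean of $v_k$ there is at most $C\Omega/\ell$ in absolute value. So $V(x_k)\ge\Omega_k-C\Omega/\ell$. Together with the first inequality above, this gives

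$$\Big|\sqrt{V(x_k)}-\sqrt{\Omega_k}\Big|\le C\sqrt\Omega/\ell\quad\text{for every }k.$$

For large $\ell$, the last sum in Eq. 16 is therefore nonnegative. Writing $\Xi=\sum_{k\text{ main}}|V(x_k)-\Omega_k|$, we obtain

$$\Delta\le\Gamma\le C\,\Xi/\ell.\tag{18}$$

Call an increment *forbidden* if $U_k(s)w_k(s)<\lambda_k|w_k(s)|$. Since the tail sums take finitely many values, the forbidden increments have total size at most $C\Delta$. This bounds the variation of the channels that are not main. It also bounds the downward variation of each register, and its variation outside its reset blocks.

In the last period, $w_0(s)\ge-C\Delta$. Taking increments in $v_0=Fv-\sum_{k\ne0}v_k\phi_k$ gives

$$\sum_iv_i(T)d_i(s)\le\Theta'+C(\Delta+\sqrt\Delta).$$

Choosing patterns with one nonzero entry bounds each $|v_i(T)|$. Moreover,

$$\big|V(x_i)-\Omega_i-v_i(T)\big|\le C\Delta,\qquad\Big|\sum_k\lambda_k\big(V(x_k)-\Omega_k\big)\Big|\le\Delta+\|g\|\sqrt{2\Delta}.\tag{19}$$

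It follows that $\Xi\le C\Delta+\Lambda(1+\sqrt\Delta)$. Fix $\ell$ large enough that Eq. 18 absorbs the term $C\Delta$. Then $\Delta\le\Lambda$ and $\Xi\le\Lambda$. In turn, $\Delta\le\Gamma\le C\Xi^2/\Omega\le\Lambda/\Omega$.

Thus $Fv$ and all forbidden increments are $O(\Lambda/\sqrt\Omega)$. The values $c_iv_i$ at the ends of the reset blocks consequently pass every test up to that error. For a feasible system in $d$ variables with coefficients in $\{0,\pm1\}$, a point that violates each inequality by at most $t$ lies within $d\cdot d!\,t$ of a solution in the maximum norm (ref. 18, theorem 10.5). Our values are therefore within $\Lambda/\sqrt\Omega$ of a run. By Eq. 19, Eq. 17 holds for this run up to $O(\Lambda/\sqrt\Omega)$.

Since $E(x)\ge E_*-\Gamma$, combining this with step 4 gives

$$\min E=E_*-\frac1\Omega\max_{\text{runs}}Q(X_1,X_2)+O(\Lambda\Omega^{-3/2}).$$

Choose $\Omega$, with polynomially many bits, so that the error is below $q_1/(16\Omega)$. Round $y$ to polynomially many bits, and take $\delta=2^{-\mathrm{poly}}$ small enough. The objective value of any $\delta$-solution then determines $\max Q$ within $q_1/4$, which is NP-hard by step 1. ∎

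## References

1. Ba D, Babadi B, Purdon PL, Brown EN (2014) Robust spectrotemporal decomposition by iteratively reweighted least squares. *Proc Natl Acad Sci USA* 111(50):E5336–E5345.
2. Natarajan BK (1995) Sparse approximate solutions to linear systems. *SIAM J Comput* 24(2):227–234.
3. Chen X, Ge D, Wang Z, Ye Y (2014) Complexity of unconstrained $L_2$-$L_p$ minimization. *Math Program* 143:371–383.
4. Chen Y, Ge D, Wang M, Wang Z, Ye Y, Yin H (2017) Strong NP-hardness for sparse optimization with concave penalty functions. *Proc ICML*, PMLR 70.
5. Chen Y, Ye Y, Wang M (2019) Approximation hardness for a class of sparse optimization problems. *J Mach Learn Res* 20:1–27.
6. Çivril A (2017) Sparse approximation is provably hard under coherent dictionaries. arXiv:1702.02885.
7. Tillmann AM, Gribonval R, Pfetsch ME (2014) Projection onto the cosparse set is NP-hard. *Proc ICASSP*, 7148–7152.
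8. Mittal S, Schulz AS (2013) An FPTAS for optimizing a class of low-rank functions over a polytope. *Math Program* 141:103–120.
9. Knauer C, König S, Werner D (2015) Fixed-parameter complexity and approximability of norm maximization. *Discrete Comput Geom* 53:276–295.
10. Pardalos PM, Vavasis SA (1991) Quadratic programming with one negative eigenvalue is NP-hard. *J Global Optim* 1:15–22.
11. Matsui T (1996) NP-hardness of linear multiplicative programming and related problems. *J Global Optim* 9:113–119.
12. Ben-Tal A, Nemirovski A (2001) On polyhedral approximations of the second-order cone. *Math Oper Res* 26(2):193–205.
13. Yarotsky D (2017) Error bounds for approximations with deep ReLU networks. *Neural Netw* 94:103–114.
14. Friedman J, Hastie T, Höfling H, Tibshirani R (2007) Pathwise coordinate optimization. *Ann Appl Stat* 1(2):302–332.
15. Hoefling H (2010) A path algorithm for the fused lasso signal approximator. *J Comput Graph Stat* 19(4):984–1006.
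16. Chen J, Huang X, Kanj IA, Xia G (2006) Strong computational lower bounds via parameterized complexity. *J Comput Syst Sci* 72(8):1346–1367.
17. Garey MR, Johnson DS (1979) *Computers and Intractability* (Freeman, San Francisco).
18. Schrijver A (1986) *Theory of Linear and Integer Programming* (Wiley, Chichester).
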